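# Worst-case Error of Positive Definite $\ell_1$ Penalization under the Transnormal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate the rank-based positive definite $\ell_1$-penalized correlation estimator is when its eigenvalue constraint may bind. The penalty level $\lambda$ is assumed small and at least a fixed multiple of $(\log p/n)^{1/2}$. We consider feasible correlation matrices with bounded eigenvalues and a fixed, sufficiently large number of nonzero entries per row. The worst-case error has order $\min\{p\lambda,1/\lambda\}$ in the matrix $\ell_1$ norm and $\min\{\sqrt p\,\lambda,1/\lambda\}$ in the spectral norm, except for a factor $\log^4(1/\lambda)$ in the term $1/\lambda$. Soft thresholding has error $O(\lambda)$ on the same class. In polynomial dimension, the constraint can therefore turn the thresholding rate into its reciprocal, up to logarithms. In particular, the eigenvalue margin assumed by Fan, Xue & Zou (2016) cannot be replaced by one of smaller order. The loss carries over to their plug-in conditional median, even with two responses and known transformations.

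**Key Words:** Copula model; Sparse correlation matrix; Eigenvalue constraint; Lower bound; Expander graph; Maximal arc; Median regression.

## 1 Introduction

Consider $n$ independent copies of a $p$-dimensional vector $X$ that follows the transnormal model. That is, $f(X)=(f_1(X_1),\ldots,f_p(X_p))'\sim N_p(0,\Sigma^*)$ for unknown strictly increasing functions $f_j$ and a correlation matrix $\Sigma^*$. Fan, Xue & Zou (2016) reduce multi-task quantile regression in this model to the estimation of $f$ and $\Sigma^*$. Their formula inverts a block of the estimated matrix, so they require positive definiteness. For sparse $\Sigma^*$ they use

$$\hat\Sigma=\arg\min\Big\{\tfrac12\|\Sigma-S\|_F^2+\lambda\sum_{u\ne v}|\sigma_{uv}|:\ \operatorname{diag}(\Sigma)=1,\ \Sigma\succeq\epsilon I\Big\},\tag{1}$$

where $S$ is the adjusted Spearman or Kendall correlation matrix.

Without the eigenvalue constraint, (1) is soft thresholding. When each row satisfies $\sum_{v\ne u}|\sigma^*_{uv}|^q\le s_0$, thresholding has error $O(s_0\lambda^{1-q})$ in the matrix $\ell_1$ and spectral norms (Bickel & Levina 2008, Rothman et al. 2009). For $\lambda\asymp(\log p/n)^{1/2}$, this is the high-dimensional minimax rate of Cai & Zhou (2012).

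Positive definite versions were proposed by Xue et al. (2012), Rothman (2012) and Liu et al. (2014). Two kinds of guarantee are available for the constrained program. Xue et al. (2012) bound the Frobenius error, and their argument allows the constraint to bind. Liu et al. (2014) and Theorem 3 of Fan et al. (2016) obtain the thresholding rate in operator norms. They do so when $\lambda_{\min}(\Sigma^*)-\epsilon$ is large enough that soft thresholding is already feasible. These operator norm results thus leave out the case in which the constraint has any effect.

In this work, we determine the worst-case error in that case, up to a logarithmic factor in the highest dimensions. For feasible matrices with bounded eigenvalues and a fixed, sufficiently large row sparsity, the orders are as follows.

| Loss | Soft thresholding | Lower bound for (1) | Upper bound for (1) |
|---|---|---|---|
| Matrix $\ell_1$ norm | $O(\lambda)$ | $\min\{p\lambda,\ \lambda^{-1}\log^{-4}(1/\lambda)\}$ | $\min\{p\lambda,\ \lambda^{-1}\}$ |
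| Spectral norm | $O(\lambda)$ | $\min\{\sqrt p\,\lambda,\ \lambda^{-1}\log^{-4}(1/\lambda)\}$ | $\min\{\sqrt p\,\lambda,\ \lambda^{-1}\}$ |

Take $\lambda$ to be a large multiple of $(\log p/n)^{1/2}$, tending to zero. Then the worst-case $\ell_1$ error is $(n/\log p)^{1/2}$, up to a factor $\log^4n$, as soon as $p\ge n$. The same holds for the spectral error when $p\ge n^2$. With $\epsilon=1/2$, our examples have all their eigenvalues in $[1/2,5]$.

The examples work as follows. Thresholding deletes a few small entries from each row, which pushes some eigenvalues slightly below $\epsilon$. The program must repair this, and the absolute entries of the repair can sum to order $p\lambda$. We arrange the eigenvectors so that every cheap repair is concentrated. In the first example a single row receives a fixed fraction of it. In the second, a block of order $\sqrt p$ does, with a bias towards positive signs.

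Several earlier ideas are related. Guillot & Rajaratnam (2012) studied the loss of positive definiteness when entries are deleted. Kumar et al. (2026) used regular expander graphs in a counterexample to covariance thresholding for sparse principal components. Soloff et al. (2020) showed that a different convex constraint, on the signs of partial correlations, inflates the top eigenvalue. To our knowledge, lower bounds of the above orders for (1) have not appeared in the literature.

Section 2 introduces the estimator and a general construction. Section 3 states the bounds and their consequence for median regression. Appendix A contains the two examples, and Appendix B the remaining proofs.

## 2 Positive definite penalization: model and construction

We write $\|\cdot\|_{\ell_1}$ for the maximum absolute column sum, $\|\cdot\|_{\ell_2}$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants. Throughout, $0\le\epsilon\le1/2$.

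### 2.1 The estimator

There is an absolute constant $C_0\ge1$ such that, for either rank correlation matrix and every transnormal distribution,

$$\|S-\Sigma^*\|_{\max}\le\lambda_0/4,\qquad \lambda_0:=4C_0(\log p/n)^{1/2},\tag{2}$$

with probability at least $1-1/p$ (Liu et al. 2012, Theorems 4.1 and 4.2; see also Xue & Zou 2012). We use nothing else about the data.

For $0\le q<1$, let $\mathcal G_q(s_0,\delta)$ be the set of $p\times p$ correlation matrices with

$$\max_u\sum_{v\ne u}|\sigma_{uv}|^q\le s_0,\qquad \epsilon+\delta\le\lambda_{\min}(\Sigma),\qquad\lambda_{\max}(\Sigma)\le5,$$

where $0^0=0$. We call $\delta$ the *margin*.

**Lemma 1.** *Let $S$ be symmetric with unit diagonal.*

*(a) Suppose the indices are split into blocks and $|s_{uv}|\le\lambda$ between blocks. Then $\hat\Sigma$ is block diagonal, and each block solves (1) for the corresponding block of $S$.*

*(b) The matrix $(\hat\Sigma-\epsilon I)/(1-\epsilon)$ solves (1) with input $(S-\epsilon I)/(1-\epsilon)$, penalty $\lambda/(1-\epsilon)$ and constraint $\Sigma\succeq0$.*

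*(c) Suppose $\|S-\Sigma^*\|_{\max}\le\lambda/4$. Let $\hat\sigma$ and $\sigma$ be the off-diagonal parts of the same row of $\hat\Sigma$ and $\Sigma^*$. Then $\frac34\lambda\sum_v|\hat\sigma_v|\le\langle\sigma-\hat\sigma,\hat\sigma\rangle$.*

By (a) and (b), it is enough to build examples with $\epsilon=0$ in some dimension $d\le p$.

### 2.2 Sparse correlation matrices with a prescribed null space

For every sufficiently large even $m$, there is a simple 3-regular graph on $m$ vertices whose second adjacency eigenvalue is at most $2.9$ (Friedman 2008, Bordenave 2020). Its Laplacian has spectral gap at least $1/10$.

A *network* is a sum of squares $x'Kx$, with one variable per vertex, assembled from three kinds of parts.

**(N1) Reservoirs.** These are $r$ disjoint copies $V_1,\ldots,V_r$ of such a graph. Each edge $uv$ contributes $(x_u-x_v)^2$.

**(N2) Trees.** These are vertex-disjoint complete binary trees of height $L\ge1$. Their leaves are reservoir vertices. Their other vertices are new and are called *inner*. An inner vertex $v$ with children $v_1,v_2$ contributes $\{x_v-(x_{v_1}+x_{v_2})/\sqrt2\}^2$.

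**(N3) Outputs.** An output pair consists of two new vertices $u,u'$ and a linear form $\phi(x)$ in one or two *input* vertices. Let $\|\phi\|_1$ be the sum of its absolute coefficients, and put $\gamma=1/(2\|\phi\|_1)$. The pair contributes

$$\gamma^2\{x_u+x_{u'}-2\phi(x)\}^2+(1-\gamma^2)(x_u-x_{u'})^2.$$

We require $1\le\|\phi\|_1\le\Gamma\sqrt L$ for a parameter $\Gamma\ge1$. Inputs are inner vertices or reservoir vertices that are not leaves. No vertex is an input twice, and inner inputs occur at no more than two heights.

Let $\Lambda=\operatorname{diag}(K)$ and $M=\Lambda^{-1/2}K\Lambda^{-1/2}$. Then $1\le\Lambda_{vv}\le4$ everywhere, $\Lambda_{vv}\ge3$ on reservoirs, and $\Lambda_{vv}=1$ on outputs. Let $\mathcal S$ be the set of ordered pairs of vertices that are equal or occur in a common square. Each row of $\mathcal S$ has at most seven off-diagonal members.

A null vector $x$ of $K$ equals a constant $\alpha_l$ on each $V_l$. These *reservoir values* $\alpha\in\mathbb R^r$ are arbitrary, and they determine $x$ through $x_v=(x_{v_1}+x_{v_2})/\sqrt2$ and $x_u=x_{u'}=\phi(x)$. The corresponding null vector of $M$ is $\theta(\alpha)=\Lambda^{1/2}x$.

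**Lemma 2.** *Every nonzero eigenvalue of $M$ lies in $[\rho,4]$, where $\rho=(30\Gamma L)^{-2}$.*

### 2.3 The true matrix and the cost of repair

Fix a scale $\nu>0$, and set

$$\eta=20000\,\nu,\qquad M_0=(1+\eta)M-\eta I,\qquad g_0=4\cdot10^6.$$

The matrix $M_0$ has unit diagonal and has eigenvalue $-\eta$ on $\ker M$. We make it positive definite by adding entries too small to survive thresholding.

For an integer $g\le m$, split each reservoir into groups with sizes in $[g,2g)$. Let $P_{uv}=\nu/20$ for distinct $u,v$ in the same group, and $P_{uv}=0$ otherwise. Define

$$\Sigma_0=M_0+P.\tag{3}$$

**Lemma 3.** *Suppose that $g_0\le g\le m$, $g\nu\le\rho$, and*

$$\|\theta(\alpha)\|^2\le5m\|\alpha\|^2\quad\text{for all }\alpha.\tag{4}$$

*Then $\Sigma_0$ is a correlation matrix with eigenvalues in $[g\nu/160,\,5]$.*

The next lemma compares the solution with one explicit repair $H_0$. Its setting is the following.

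**(C1)** $S$ is symmetric with unit diagonal, $\|S-\Sigma_0\|_{\max}\le\nu/4$, $\nu\le\lambda\le2\nu$, and $\hat\Sigma$ solves (1) with $\epsilon=0$.

Let $T$ be obtained by soft thresholding the off-diagonal entries of $S$ at $\lambda$. Write $H=\hat\Sigma-T$.

**Lemma 4.** *Assume (C1). Then $T$ vanishes outside $\mathcal S$, $\|T-M_0\|_{\ell_2}\le20\nu$, and*

$$\langle ZZ',H\rangle\ge0.999\,\eta\|Z\|_F^2\quad\text{for every matrix }Z\text{ with }MZ=0.\tag{5}$$

*Suppose further that $H_1\preceq H_0$ are symmetric, $H_0$ vanishes on $\mathcal S$, and $\|H_0\|_{\max}\le\nu/100$. Suppose that, for some $\mu$ with $2\eta+101\mu\le\rho$ and all $\theta\in\ker M$,*

$$\|H_1\|_{\ell_2}\le\mu,\qquad\|H_1\theta\|^2\le\mu\,\theta'H_1\theta,\qquad\theta'H_1\theta\ge1.02\,\eta\|\theta\|^2.\tag{6}$$

*Then, with $B=\sum_{u,v}|(H_0)_{uv}|$,*

$$\|H\|_F^2\le6\nu B,\qquad\sum_{(u,v)\notin\mathcal S}|H_{uv}|\le1.87B.\tag{7}$$

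Inequality (5) forces a repair, while (7) limits its size. The examples choose $\ker M$ so that the two together locate a fixed fraction of the repair.

## 3 Theoretical properties

Write $\Delta=\hat\Sigma-\Sigma^*$. The conclusions of all theorems and corollaries in this section hold on the event (2). They therefore hold with probability at least $1-1/p$, whatever the transformations are.

### 3.1 General upper bounds

**Theorem 1.** *Let $\lambda_0\le\lambda\le1$ and $\Sigma^*\in\mathcal G_q(s_0,0)$.*

*(i) If $s_0\lambda^{1-q}\le1$, then $\|\Delta\|_{\ell_2}\le\|\Delta\|_{\ell_1}\le3/\lambda$.*

*(ii) If $q=0$, then $\|\Delta\|_{\ell_1}\le7s_0p\lambda$ and $\|\Delta\|_{\ell_2}\le\|\Delta\|_F\le3\lambda\sqrt{s_0p}$.*

*(iii) If $\Sigma^*\in\mathcal G_q(s_0,2s_0\lambda^{1-q})$, then $\|\Delta\|_{\ell_1}\le2s_0\lambda^{1-q}$.*

Part (ii) follows the Frobenius norm argument of Xue et al. (2012), and part (iii) is the argument of Fan et al. (2016). Part (ii) bounds one row, or one eigenvalue, by the error of the entire matrix. We now show that this loses only a constant factor over a wide range of dimensions.

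### 3.2 The matrix $\ell_1$ norm

Both examples use the following condition, where $a_0$ is a large and $c_0$ a small absolute constant.

**(C2)** $a\ge a_0$ is a power of two, $\nu a\log^2a\le c_0$, and $g$ is an integer with $g_0\le g\le a$.

**Proposition 1.** *Under (C2), there is a matrix $\Sigma_0$ of the form (3) and of dimension at most $3a^2$ that satisfies the conclusion of Lemma 3. It has an output pair $Y$ and a reservoir $V_2$ of size $a^2$ such that $\Sigma_0$ vanishes on $Y\times V_2$ and, under (C1),*

$$\max_{u\in Y}\sum_{v\in V_2}|\hat\sigma_{uv}|\ge c\nu a^2.$$

Put $s_*=8g_0$.

**Theorem 2.** *If $p\ge C$ and $\lambda_0\le\lambda\le c$, there is $\Sigma^*\in\mathcal G_0(s_*,\lambda)$ for which*

$$\|\Delta\|_{\ell_1}\ge c\min\Big\{p\lambda,\ \frac1{\lambda\log^4(1/\lambda)}\Big\},\qquad
\|\Delta\|_{\max}\ge c\min\Big\{p\lambda^2,\ \frac1{\log^4(1/\lambda)}\Big\}.$$

**Remark 1.** By (2), the unregularized matrix satisfies $\|S-\Sigma^*\|_{\ell_1}\le p\lambda/4$. For $p\le\lambda^{-2}\log^{-4}(1/\lambda)$, penalization therefore gains nothing in the order of the worst-case $\ell_1$ error. When $p\ge\lambda^{-2}$, it can also raise the entrywise error from at most $\lambda/4$ to at least $c\log^{-4}(1/\lambda)$.

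### 3.3 The spectral norm

One bad row cannot make the spectral error diverge, because Lemma 1(c) implies $\|\hat\sigma\|\le\|\sigma\|$. The second example uses a null space of high dimension, built from a finite projective plane, to make the errors in many rows add up.

**Proposition 2.** *Under (C2), there is a matrix $\Sigma_0$ of the form (3) and of dimension at most $a^4$ that satisfies the conclusion of Lemma 3. Under (C1), it has $\|\hat\Sigma-\Sigma_0\|_{\ell_2}\ge c\nu a^2$.*

**Theorem 3.** *If $p\ge C$ and $\lambda_0\le\lambda\le c$, there is $\Sigma^*\in\mathcal G_0(s_*,\lambda)$ for which*

$$\|\Delta\|_{\ell_2}\ge c\min\Big\{\sqrt p\,\lambda,\ \frac1{\lambda\log^4(1/\lambda)}\Big\}.$$

Fix $s_0\ge s_*$. Theorems 1–3 give the exact order of the worst-case error over $\mathcal G_0(s_0,0)$ in two ranges. It is $p\lambda$ in the $\ell_1$ norm for $p\le\lambda^{-2}\log^{-4}(1/\lambda)$. It is $\sqrt p\,\lambda$ in the spectral norm for $p\le\lambda^{-4}\log^{-8}(1/\lambda)$.

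### 3.4 The margin and the penalty level

The margin in Theorem 1(iii) has the right order for every $q$, including when $s_0$ grows.

**Corollary 1.** *Let $0\le q<1$, $s_0\ge s_*$, $\lambda_0\le\lambda\le c$ and $s_0\lambda^{1-q}\le c\log^{-2}(1/\lambda)$. If $p\ge\lambda^{-2}$, there is $\Sigma^*\in\mathcal G_q(s_0,cs_0\lambda^{1-q})$ with*

$$\|\Delta\|_{\ell_1}\ge\frac c{\lambda\log^4(1/\lambda)}.$$

*If $p\ge\lambda^{-4}$, the same statement holds for $\|\Delta\|_{\ell_2}$.*

In this range, reducing the margin by a constant factor moves the worst-case error from $O(s_0\lambda^{1-q})$ to nearly $1/\lambda$.

The examples above depend on $\lambda$. A single matrix suffices to prevent consistency at every penalty level above $\lambda_0$, including levels chosen from the data.

**Corollary 2.** *Let $\lambda_0\le1$. If $p\ge C/\lambda_0$, there is $\Sigma^*\in\mathcal G_0(s_*,0)$ with $\inf_{\lambda\ge\lambda_0}\|\Delta\|_{\ell_1}\ge c$. If $p\ge C/\lambda_0^2$, the same statement holds for $\|\Delta\|_{\ell_2}$.*

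### 3.5 Multi-task median regression

Split $X$ into predictors $z$ and responses $y$. The conditional median of response $u$ is $f_u^{-1}(b_u'f(z))$, where $b_u=(\Sigma^*_{zz})^{-1}\Sigma^*_{zu}$. The plug-in rule of Fan et al. (2016) uses $\hat b_u=\hat\Sigma_{zz}^{-1}\hat\Sigma_{zu}$.

To isolate the effect of (1), we give this rule the true transformations. Its largest root mean squared error on the latent scale, at an independent $z$, is

$$\mathrm{Err}=\max_u\{(\hat b_u-b_u)'\Sigma^*_{zz}(\hat b_u-b_u)\}^{1/2}.$$

**Theorem 4.** *Fix $\epsilon\in(0,1/2]$. There are constants $c_\epsilon,C_\epsilon>0$ such that the following holds for $p\ge C_\epsilon$ and $\lambda_0\le\lambda\le c_\epsilon$. Every $\Sigma^*\in\mathcal G_0(s_0,0)$ has $\mathrm{Err}\le C_\epsilon\lambda\sqrt{s_0p}$. With two responses, some $\Sigma^*\in\mathcal G_0(s_*,\lambda)$ has*

$$\mathrm{Err}\ge c_\epsilon\min\{\sqrt p\,\lambda,\ \log^{-2}(1/\lambda)\}.$$

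**Remark 2.** Positive definiteness can be had without this loss of spectral accuracy. When $\lambda_{\min}(\Sigma^*)>\epsilon$, the linear shrinkage of Choi et al. (2019, Theorem 2) enforces the eigenvalue bound and at most doubles the spectral error of soft thresholding.

**Remark 3.** We do not know whether the logarithmic factors are necessary, and we do not treat $\lambda<\lambda_0$. Our constants, including $s_*$, are very large. The results limit what can be proved uniformly about (1), and they make no prediction for moderate sample sizes.

## Appendix A: Two networks

In both networks, $\Gamma$ is an absolute constant and $L\le2\log_2a$, so $\rho\ge c/\log^2a$. We will verify (6) with $\mu\le C\nu a$. Condition (C2) then gives $g\nu\le\rho$ and $2\eta+101\mu\le\rho$, as Lemmas 3 and 4 require.

### Proof of Proposition 1

*The network.* Put $G=256$, $\kappa=G^8$, $m=a^2$ and $\beta^2=a/\kappa^2$. Let $L$ be the largest integer with $L2^L\le\beta^4$. Then $L2^L\ge\beta^4/4$. For large $a$ we have $\beta\ge1$ and $2^L\ge4\kappa a$.

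Take two reservoirs $V_1,V_2$ and one tree with leaves in $V_2$. Call its root $o$ and its set of inner vertices $\mathcal I$. Let $j$ be the height at which it has $2\kappa a$ vertices. Using distinct inputs $v\in V_1$ and distinct inputs $w$ of height $j$, attach three sets of outputs:

- $O_+$, consisting of $a/\kappa$ pairs with $\phi=G^2(x_v+\beta2^{-j/2}x_w)$;
- $O_-$, consisting of $\kappa a$ pairs with $\phi=G(x_v-\beta2^{-j/2}x_w)$;
- $Y$, consisting of one pair with $\phi=G^3\beta^22^{-L/2}x_o$.

We have $\beta2^{-j/2}\le C\sqrt L$, and the coefficient for $Y$ lies in $[G^3\sqrt L,2G^3\sqrt L]$. Thus (N3) holds with an absolute $\Gamma$. The dimension is at most $3m$.

Write the null vectors as $\theta=Zt$ with $t=(\alpha_1,\beta\alpha_2)'$. The *mass* of a set of vertices is the sum of the squared norms of its rows of $Z$.

| Set | Row of $\Lambda^{-1/2}Z$ | Mass at most |
|---|---|---|
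| $V_1$ | $(1,0)$ | $4m$ |
| $V_2$ | $(0,1/\beta)$ | $4\kappa^2a$ |
| $\mathcal I$ | $(0,2^{i/2}/\beta)$ at height $i$ | $4a/\kappa^2$ |
| $O_+$ | $G^2(1,1)$ | $a$ |
| $O_-$ | $G(1,-1)$ | $4G^2\kappa a$ |
| $Y$ | $(0,G^3\beta)$ | $2G^6a/\kappa^2$ |

The last four masses sum to at most $\kappa^2a$. Hence

$$\|\theta\|^2\le4m\|\alpha\|^2+\kappa^2a\|t\|^2\le5m\|\alpha\|^2\le5m\|t\|^2,$$

which proves (4).

*An explicit repair.* Let $h=2\eta/G^3$. Let $H_0=H_1$ equal $h$ on $O_+\times O_-$ and $2h$ on $Y\times V_2$, extended symmetrically and by zero. It vanishes on $\mathcal S$, its entries are at most $\nu/100$, and $B=16hm=32\eta m/G^3$. For $\theta=Zt$,

$$\theta'H_0\theta\ge8hG^3m(t_1^2-t_2^2)+8\sqrt3\,hG^3m\,t_2^2\ge5hG^3m\|t\|^2\ge2\eta\|\theta\|^2.$$

The first block repairs the direction $t_1$ at the expense of $t_2$, and the two rows in $Y$ then repair $t_2$.

We also have $\|H_0\|_{\ell_2}\le3ha$. Since $H_0$ does not involve $V_1$, it follows that $\|H_0\theta\|^2\le9h^2a^2\cdot5\kappa^2a\|t\|^2$. So (6) holds with $\mu=9\kappa^2ha$, and (7) applies.

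*Locating the actual repair.* Let $W=ZZ'$. Since $\|Z\|_F^2\ge3m$, inequality (5) gives $\langle W,H\rangle\ge2\eta m$.

Let $\mathcal F$ consist of $\mathcal S$ and the following rectangles, together with their transposes:

$$O_+\times O_+,\qquad\mathcal I\times V_1^c,\qquad Y\times(O_+\cup O_-\cup Y).$$

On a rectangle, $\sum W_{uv}^2$ is at most the product of the two masses. These rectangles and their transposes therefore contribute at most $m+40m+20m$.

On $Y\times V_2$ we have $|W_{uv}|\le2G^3$. Outside these four rectangles and their transposes, the table gives $|W_{uv}|\le2G^2$. Here we use that $W$ vanishes on $O_+\times O_-$ and on $V_1\times(\mathcal I\cup Y)$.

It remains to account for the other pairs in $\mathcal S$. Those within reservoirs contribute at most $16m\cdot16$ to $\sum W_{uv}^2$. Any further such pair with $W_{uv}\ne0$ has an endpoint in $O_+\cup O_-$. These contribute at most $64\kappa a\cdot4G^4\le m$ for large $a$. Thus $\sum_{\mathcal F}W_{uv}^2\le400m$.

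Apply the Cauchy–Schwarz inequality on $\mathcal F$ and use both bounds in (7):

$$2\eta m\le(400m\cdot6\nu B)^{1/2}+2G^2\cdot1.87B+4G^3\sum_{u\in Y,\,v\in V_2}|H_{uv}|.$$

The first two terms sum to at most $(2G^{-3/2}+120/G)\eta m\le\eta m$. Hence $\sum_{Y\times V_2}|H_{uv}|\ge\eta m/(4G^3)$. Both $T$ and $\Sigma_0$ vanish on $Y\times V_2$, and $|Y|=2$. The claim follows. $\square$

### Proof of Proposition 2

*The network.* Now put $G=2500$, $\kappa=2^{46}\ge G^4$, $k=a/\kappa\ge2$ and $m=a(a+1)$.

We use the following theorem of Denniston (1969). If $2\le k<a$ are powers of two, the projective plane over $\mathbb F_a$ contains a set of $r=ak-a+k$ points that meets every line in $0$ or $k$ points.

Let $D$ be the $N\times r$ incidence matrix between the lines that meet this set and its points. Each row $D_i$ has $k$ ones, and distinct rows have inner product $0$ or $1$. Moreover,

$$D'D=aI+\mathbf 1\mathbf 1',\qquad Nk=r(a+1),\qquad\|D\|_{\ell_2}^2=k(a+1)=m/\kappa.$$

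Take one reservoir for each of the $r$ points. Let $L$ be the largest integer with $L2^L\le k^2$. Then $L2^L\ge k^2/4$, and $k$ divides $2^L$.

For each line $i$, take a tree whose leaves, read from left to right, cycle through the $k$ reservoirs of that line. Each reservoir supplies $(a+1)2^L/k\le m/(\kappa L)$ leaves, so all leaves can be chosen distinct. To the root $o_i$, attach one output pair with $\phi=Gk2^{-L/2}x_{o_i}$. Then (N3) holds with $\Gamma=2G$.

We call a tree together with its output pair a *unit*. The dimension is

$$d=rm+N(2^L+1)\le rm+2Nk^2\le2rm\le a^4.$$

Write $\theta(\alpha)=Z\alpha$ with $Z=\Lambda^{1/2}U$. For a tree vertex $v$, let $t_v$ be the number of leaves in its subtree. For an output, let $t_v=G^2k^2$. Call $v$ *heavy* if $t_v>k$, and call every other vertex *light*. The rows of $U$ are as follows.

- A reservoir vertex has a standard basis vector.
- A light vertex of unit $i$ has $t_v$ entries equal to $t_v^{-1/2}$, all within the support of $D_i$.
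- A heavy vertex of unit $i$ has the row $\sqrt{t_v}\,D_i/k$. In particular, an output has the row $GD_i$.

Thus light rows of $U$ have norm one. Entries of $Z$ lie in $[0,2]$, except on outputs, where they are $0$ or $G$.

The passage from children to parents is a contraction. So at each height the squared norm of $U\alpha$ is at most $m\|\alpha\|^2/(\kappa L)$. The outputs contribute $2G^2\|D\alpha\|^2$. Therefore

$$3m\|\alpha\|^2\le\|Z\alpha\|^2\le\Big(3m+\frac{(5+2G^2)m}\kappa\Big)\|\alpha\|^2\le1.001\cdot3m\|\alpha\|^2,\tag{8}$$

which proves (4).

*An explicit repair.* Let $h=\nu/100$, so that $3\eta=0.96\,hG^2$. Let $O$ be the set of all $2N$ outputs, and let $O_1$ contain one member of each pair. Let $\Pi_D$ be the orthogonal projection onto the range of $D$. On $O_1\times O_1$, put

$$H_0=h(DD'-kI),\qquad H_1=h(a\Pi_D-kI),$$

and set both to zero elsewhere. Then $H_1\preceq H_0$. The matrix $H_0$ has entries in $\{0,h\}$ and vanishes on $\mathcal S$, and $B=hrm=hNka$.

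For $\theta=Z\alpha$, the restriction of $\theta$ to $O_1$ is $GD\alpha$. On this vector $H_1$ acts as multiplication by $h(a-k)$. By (8),

$$\theta'H_1\theta\ge hG^2(a-k)a\|\alpha\|^2\ge0.999\,hG^2m\|\alpha\|^2\ge1.02\,\eta\|\theta\|^2.$$

So (6) holds with $\mu=ha$, and (7) applies.

*Locating the actual repair.* Let $W=ZZ'$. By (5) and (8),

$$\langle W,H\rangle\ge0.999\cdot3\eta mr\ge0.959\,G^2B.\tag{9}$$

We divide the ordered pairs into three classes.

The first class, $\mathcal F$, consists of $\mathcal S$ and all pairs within one unit that have a heavy member. For a pair of the latter kind, $\langle U_u,U_v\rangle=\sqrt{t_ut_v}/k$. In each unit,

$$\sum_vt_v=(L+1)2^L+2G^2k^2\le3G^2k^2.$$

These pairs therefore contribute at most $16N(3G^2k^2)^2/k^2=144G^4rm/\kappa\le144rm$ to $\sum W_{uv}^2$. The other pairs of $\mathcal S$ have two light members and contribute at most $8d\cdot16\le256rm$. By (7),

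$$\sum_{\mathcal F}W_{uv}|H_{uv}|\le(400rm\cdot600hB)^{1/2}\le490B\le0.001\,G^2B.\tag{10}$$

The second class, $\mathcal A$, consists of pairs of outputs from different units. On it, $W_{uv}\in\{0,G^2\}$.

For a pair in the third class, either both vertices are light, or their rows of $Z$ share at most one nonzero coordinate and at most one vertex is an output. Hence $0\le W_{uv}\le2G\le0.001\,G^2$. By (7), this class contributes at most $0.002\,G^2B$ to $\langle W,H\rangle$.

Combining this with (9) and (10) gives $\sum_{\mathcal A}\max(H_{uv},0)\ge0.95B$. Bound (7) leaves too little room for negative entries to cancel this:

$$\sum_{\mathcal A}H_{uv}=2\sum_{\mathcal A}\max(H_{uv},0)-\sum_{\mathcal A}|H_{uv}|\ge(1.90-1.87)B=0.03B.$$

Pairs of outputs within one unit have $W_{uv}=G^2k$. By (10), their absolute entries in $H$ sum to at most $0.001B$.

Let $e=\mathbf 1_O/\sqrt{2N}$. Then $e'He\ge0.029B/(2N)\ge0.014\,hka$. Since $Pe=0$, Lemma 4 gives

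$$e'(\hat\Sigma-\Sigma_0)e\ge0.014\,hka-20\nu\ge c\nu a^2.\qquad\square$$

## Appendix B: Technical Proofs

Let $F$ denote the objective in (1). It is strictly convex, so the solution is unique.

### Proof of Lemma 1

For (a), setting the entries between blocks to zero preserves feasibility. It does not increase $F$, because zero minimizes $\frac12(\sigma-s)^2+\lambda|\sigma|$ when $|s|\le\lambda$. The problem then separates over the blocks. Part (b) is a change of variables.

For (c), multiply the off-diagonal entries in the given row and column of $\hat\Sigma$ by $t\in[0,1]$. The result is a convex combination of $\hat\Sigma$ and the matrix obtained by changing the sign of that variable, so it is feasible. The left derivative of $F$ at $t=1$ is therefore nonpositive:

$$\sum_v\{(\hat\sigma_v-s_v)\hat\sigma_v+\lambda|\hat\sigma_v|\}\le0.$$

Now use $|s_v-\sigma_v|\le\lambda/4$. $\square$

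### Proof of Lemma 2

Each square involves at most four variables. The Cauchy–Schwarz inequality gives $K\preceq4\Lambda$, so $M\preceq4I$.

Given $\theta=\Lambda^{1/2}x$, let $\bar x$ be the null vector of $K$ with the same reservoir means as $x$. Put $e=x-\bar x$ and $\mathcal E=e'Ke=\theta'M\theta$. Let $\mathcal E_0$ be the part of $\mathcal E$ coming from (N1), and $\mathcal E_j$ the part coming from inner vertices of height $j$.

By the spectral gap, the squared norm of $e$ on the reservoirs is at most $10\mathcal E_0$. The restriction $e^{(j)}$ to height $j$ satisfies $\|e^{(j)}\|\le\|e^{(j-1)}\|+\mathcal E_j^{1/2}$. Hence

$$\|e^{(j)}\|^2\le(10+L)\mathcal E\le11L\mathcal E.$$

In particular, the squared norm of $e$ on the inputs is at most $32L\mathcal E$.

If an output pair contributes $\mathcal E'$ to $\mathcal E$, then

$$e_u^2+e_{u'}^2\le\{e_u+e_{u'}-2\phi(e)\}^2+4\phi(e)^2+\tfrac12(e_u-e_{u'})^2\le\gamma^{-2}\Big(2\mathcal E'+\sum_{\text{its inputs}}e_v^2\Big).$$

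Since $\gamma^{-2}\le4\Gamma^2L$, summing over all vertices gives

$$\|e\|^2\le\{10+11L^2+4\Gamma^2L(2+32L)\}\mathcal E\le157\,\Gamma^2L^2\mathcal E.$$

Thus $\operatorname{dist}(\theta,\ker M)^2\le4\|e\|^2\le\rho^{-1}\theta'M\theta$. $\square$

### Proof of Lemma 3

Let $\Pi$ be the projection onto vectors that are constant on each group and zero outside the reservoirs. Then $P\succeq(\nu/20)(g\Pi-I)$ and $\|P\|_{\ell_2}\le g\nu/10$.

Write $\theta=\theta_0+\theta_1$ with $\theta_0=\theta(\alpha)\in\ker M$ and $\theta_1\perp\ker M$. On $V_l$, the entries of $\theta_0$ are $\alpha_l\Lambda_{vv}^{1/2}$, so $\|\Pi\theta_0\|^2\ge3m\|\alpha\|^2$. By (4),

$$\|\theta\|^2\le\tfrac53\|\Pi\theta_0\|^2+\|\theta_1\|^2\le4\|\Pi\theta\|^2+5\|\theta_1\|^2.$$

The condition $g\ge g_0$ gives $\eta+\nu/20\le g\nu/160$. Consequently,

$$\theta'\Sigma_0\theta\ge\rho\|\theta_1\|^2-\frac{g\nu}{160}\|\theta\|^2+\frac{g\nu}{20}\|\Pi\theta\|^2\ge\frac{g\nu}{160}\|\theta\|^2+\Big(\rho-\frac{g\nu}{16}\Big)\|\theta_1\|^2.$$

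This proves the lower bound. Since $g\nu\le\rho\le1$, we also have $\lambda_{\max}(\Sigma_0)\le4+3\eta+g\nu/10\le5$. The diagonal equals one by construction. $\square$

### Proof of Lemma 4

We have $\|S-M_0\|_{\max}\le\nu/4+\nu/20\le0.3\lambda$. Hence $T$ vanishes outside $\mathcal S$, and

$$\|T-M_0\|_{\ell_2}\le7\cdot1.3\lambda\le20\nu=\eta/1000.$$

If $MZ=0$, this gives $\langle ZZ',T\rangle\le-0.999\,\eta\|Z\|_F^2$. Since $T+H\succeq0$, inequality (5) follows.

Next we show that $T+H_0$ is feasible. Its diagonal equals one, and $T\succeq M-1.001\eta I$. Decompose $\theta=\theta_0+\theta_1$ as in the previous proof. By (6),

$$2|\theta_1'H_1\theta_0|\le0.01\,\theta_0'H_1\theta_0+100\mu\|\theta_1\|^2.$$

Therefore

$$\theta'(T+H_0)\theta\ge(0.99\cdot1.02-1.001)\eta\|\theta_0\|^2+(\rho-1.001\eta-101\mu)\|\theta_1\|^2\ge0.$$

Each entry of $T$ minimizes its own term of $F$, and that term is 1-strongly convex. Outside $\mathcal S$ we have $T_{uv}=0$ and $|s_{uv}|\le0.3\lambda$. It follows that

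$$\tfrac12\|H\|_F^2+0.7\lambda\sum_{(u,v)\notin\mathcal S}|H_{uv}|\le F(T+H)-F(T)\le F(T+H_0)-F(T)\le1.305\,\lambda B.$$

The last step uses $\|H_0\|_{\max}\le\lambda/100$. This proves (7). $\square$

### Proof of Theorem 1

(i) In the notation of Lemma 1(c), $1+\|\sigma\|^2$ is a diagonal entry of $(\Sigma^*)^2\preceq5\Sigma^*$. Thus $\|\sigma\|^2\le4$, and

$$\tfrac34\lambda\sum_v|\hat\sigma_v|\le\langle\sigma-\hat\sigma,\hat\sigma\rangle\le\|\sigma\|^2/4\le1.$$

Also $\sum_v|\sigma_v|\le s_0\le1/\lambda$. Adding the two bounds proves (i).

(ii) Let $J$ be the off-diagonal support of $\Sigma^*$. Since $\Sigma^*$ is feasible, $F(\hat\Sigma)\le F(\Sigma^*)$. Hence

$$\tfrac12\|\Delta\|_F^2+\tfrac34\lambda\sum_{J^c}|\Delta_{uv}|\le\tfrac54\lambda\sum_J|\Delta_{uv}|\le\tfrac54\lambda\sqrt{s_0p}\,\|\Delta\|_F.$$

This gives $\|\Delta\|_F\le\frac52\lambda\sqrt{s_0p}$. It also gives $\sum_{u,v}|\Delta_{uv}|\le\frac83\sum_J|\Delta_{uv}|\le7s_0p\lambda$.

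(iii) Soft thresholding satisfies $|T_{uv}-\sigma^*_{uv}|\le\min\{|\sigma^*_{uv}|,\frac54\lambda\}$. Hence $\|T-\Sigma^*\|_{\ell_1}\le2s_0\lambda^{1-q}$. The margin makes $T$ feasible, so $\hat\Sigma=T$. $\square$

### Proof of Theorems 2 and 3

Put $\nu=\lambda/(1-\epsilon)$ and $g=g_0$. Let $a$ be the largest power of two not exceeding

$$c_1\min\{p^{1/2},\ \lambda^{-1}\log^{-2}(1/\lambda)\},$$

where $c_1$ is a small absolute constant. For Theorem 3, replace $p^{1/2}$ by $p^{1/4}$. Then (C2) holds, and the matrix $\Sigma_0$ of the relevant proposition has dimension $d\le p$. Define

$$\Sigma^*=\{\epsilon I_d+(1-\epsilon)\Sigma_0\}\oplus I_{p-d}.\tag{11}$$

Each row has at most $7+2g$ nonzero off-diagonal entries. The margin is at least $g\lambda/160\ge\lambda$. Thus $\Sigma^*\in\mathcal G_0(s_*,\lambda)$.

On the event (2), Lemma 1(a) and (b) reduce the first block to the setting (C1), and $\Delta$ vanishes outside that block. Propositions 1 and 2 give an error of at least $c\lambda a^2$ in the respective norms. This proves the two operator norm bounds.

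For the entrywise bound, take the row $u\in Y$ given by Proposition 1. In $\Sigma^*$ it has at most two nonzero off-diagonal entries. By Lemma 1(c),

$$c\lambda^2a^2\le\langle\sigma-\hat\sigma,\hat\sigma\rangle\le\langle\sigma-\hat\sigma,\sigma\rangle\le2\|\Delta\|_{\max}.\qquad\square$$

### Proof of Corollaries 1 and 2

For Corollary 1, use (11) with $g=\lfloor s_0\lambda^{-q}/4\rfloor$. Under the stated conditions, $a\asymp\lambda^{-1}\log^{-2}(1/\lambda)$ and $g_0\le g\le a$. Apart from at most seven entries in each row, the nonzero off-diagonal entries equal $\lambda/20$. Hence

$$\sum_{v\ne u}|\sigma^*_{uv}|^q\le7+2g\lambda^q\le s_0.$$

The margin is at least $g\lambda/160\ge cs_0\lambda^{1-q}$. The error bounds follow as before.

For Corollary 2, let $\nu_j=2^j\lambda_0/(1-\epsilon)$ for $j\ge0$. Let $a_j$ be the least power of two with $a_j^2\ge1/\nu_j$. Condition (C2) holds with $g=g_0$ whenever $\nu_j\le c_2$, for a small absolute constant $c_2$.

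Take the direct sum, over these $j$, of the blocks $\epsilon I+(1-\epsilon)\Sigma_0$. Add a $2\times2$ block with correlation $1/4$, and pad with an identity matrix. Before padding, the dimension is at most $C/\lambda_0$ for the blocks of Proposition 1, and at most $C/\lambda_0^2$ for those of Proposition 2.

On the event (2), the problem separates over the blocks for every $\lambda\ge\lambda_0$. If $\lambda/(1-\epsilon)\le c_2$, then $\lambda/(1-\epsilon)\in[\nu_j,2\nu_j]$ for one of these $j$, and that block has error at least $c$. Otherwise $\lambda\ge c_2/2$. The $2\times2$ block is then solved by soft thresholding and has error at least $\min\{1/4,3\lambda/4\}\ge c$. $\square$

### Proof of Theorem 4

Both bounds use the identity

$$\hat\Sigma_{zz}(\hat b_u-b_u)=\Delta_{zu}-\Delta_{zz}b_u.\tag{12}$$

Since $\hat\Sigma_{zz}\succeq\epsilon I$ and $\|b_u\|\le2/\epsilon$, the upper bound follows from Theorem 1(ii).

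For the lower bound, take the matrix of Theorem 2, with $Y$ as the responses. Proposition 1 and the Cauchy–Schwarz inequality give $\|\Delta_{zu}\|\ge c\lambda a$ for some $u\in Y$. The proof of Theorem 1(ii), applied to the block of dimension at most $3a^2$, gives $\|\Delta\|_F\le C\lambda a$. In particular, $\|\hat\Sigma_{zz}\|_{\ell_2}\le C$.

The only nonzero entry of $\Sigma^*_{zu}$ is at the root $o$. For the pair $Y$ we have $|K_{uo}|=\gamma\le1/(2\sqrt L)$, so this entry has absolute value at most $L^{-1/2}$. Thus $\|b_u\|\le1/(\epsilon\sqrt L)$, and (12) yields

$$C\|\hat b_u-b_u\|\ge\lambda a\Big(c-\frac C{\epsilon\sqrt L}\Big).$$

Since $L\ge\log_2a$, the bracket is at least $c/2$ when $p\ge C_\epsilon$ and $\lambda\le c_\epsilon$. Finally, $\mathrm{Err}\ge\sqrt\epsilon\,\|\hat b_u-b_u\|$ and $\lambda a\asymp\min\{\sqrt p\,\lambda,\log^{-2}(1/\lambda)\}$. $\square$

## References

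Bickel, P. J. & Levina, E. (2008), Covariance regularization by thresholding, *Ann. Statist.* **36**, 2577–2604.

Bordenave, C. (2020), A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, *Ann. Sci. Éc. Norm. Supér.* **53**, 1393–1439.

Cai, T. T. & Zhou, H. H. (2012), Optimal rates of convergence for sparse covariance matrix estimation, *Ann. Statist.* **40**, 2389–2420.

Choi, Y.-G., Lim, J., Roy, A. & Park, J. (2019), Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage, *J. Multivariate Anal.* **171**, 234–249.

Denniston, R. H. F. (1969), Some maximal arcs in finite projective planes, *J. Combin. Theory* **6**, 317–319.

Fan, J., Xue, L. & Zou, H. (2016), Multitask quantile regression under the transnormal model, *J. Amer. Statist. Assoc.* **111**, 1726–1735.

Friedman, J. (2008), A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**(910).

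Guillot, D. & Rajaratnam, B. (2012), Retaining positive definiteness in thresholded matrices, *Linear Algebra Appl.* **436**, 4143–4160.

Kumar, S., Sarkar, P., Tian, K. & Zhang, P. (2026), Combinatorial sparse PCA beyond the spiked identity model, arXiv:2603.02607.

Liu, H., Han, F., Yuan, M., Lafferty, J. & Wasserman, L. (2012), High-dimensional semiparametric Gaussian copula graphical models, *Ann. Statist.* **40**, 2293–2326.

Liu, H., Wang, L. & Zhao, T. (2014), Sparse covariance matrix estimation with eigenvalue constraints, *J. Comput. Graph. Statist.* **23**, 439–459.

Rothman, A. J. (2012), Positive definite estimators of large covariance matrices, *Biometrika* **99**, 733–740.

Rothman, A. J., Levina, E. & Zhu, J. (2009), Generalized thresholding of large covariance matrices, *J. Amer. Statist. Assoc.* **104**, 177–186.

Soloff, J. A., Guntuboyina, A. & Jordan, M. I. (2020), Covariance estimation with nonnegative partial correlations, arXiv:2007.15252.

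Xue, L., Ma, S. & Zou, H. (2012), Positive-definite $\ell_1$-penalized estimation of large covariance matrices, *J. Amer. Statist. Assoc.* **107**, 1480–1491.

Xue, L. & Zou, H. (2012), Regularized rank-based estimation of high-dimensional nonparanormal graphical models, *Ann. Statist.* **40**, 2541–2571.
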